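\documentclass{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cV}{\mathcal{V}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Berry--Esseen Bound for the Laplacian on Random Complexes\\ of Any Dimension and Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

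\begin{abstract}
We consider the standardized up Laplacian of the Linial--Meshulam complex $Y_{q+1}(n,p)$ for all $0\le q\le n-3$ and $0<p<1$. Put $\eps=\sqrt{(q+2)/(np(1-p))}$. We prove that the expected eigenvalue distribution lies within Kolmogorov distance $C\eps$ of the Gaussian--semicircle law, where $C$ is an absolute constant. For $q\ge1$ the same bound holds for the empirical distribution itself, almost surely for large $n$. The order $\eps$ is optimal when $\eps\le1$ and $p$ is bounded away from $1/2$. We also prove that if $q\to\infty$, then for every choice of $p$ the empirical distribution is asymptotic to a Wachter law. It follows that the Gaussian--semicircle law, which Dong proved for fixed $q$ and $p$, holds if and only if $np(1-p)/(q+2)\to\infty$.
\end{abstract}

\tableofcontents

\section{Introduction}

The random complex $Y_{q+1}(n,p)$ of Linial, Meshulam and Wallach \cite{LM,MW} has $n$ vertices and all simplices of dimension at most $q$, and it keeps each $(q+1)$-simplex with probability $p$, independently of the others. For $q=0$ it is the Erd\H{o}s--R\'enyi graph. Its up Laplacian $L_q^{\mathrm{up}}$ is a random matrix with strongly dependent entries, since one simplex affects $(q+2)^2$ of them.

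For graphs, the \emph{empirical eigenvalue distribution} (EED) of the centered and scaled Laplacian converges to the free convolution of a Gaussian law and a semicircle law. This is due to Bryc, Dembo and Jiang \cite{BDJ} and Ding and Jiang \cite{DJ} in the dense case, and to Jiang \cite{Jiang} in the dilute case. Huang and Landon \cite{HL} proved a local law down to the optimal scale when $np$ is at least a power of $n$. It locates the bulk eigenvalues up to an error $n^{o(1)}(np)^{-1/2}$. The extreme eigenvalues in the dense case were recently described in \cite{CLO}.

In a fixed higher dimension, Gundert and Wagner \cite{GW} proved concentration of the spectrum, and Knowles and Rosenthal \cite{KR} proved a semicircle law for the adjacency matrix. When $np$ converges, the EED of the Laplacian is governed by the local weak limit; see Linial and Peled \cite{LP} and Kanazawa \cite{Kan}. The work closest to ours is that of Dong \cite{Dong}. Let $\mu_n$ be the EED of
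\[
H=\frac{L_q^{\mathrm{up}}-\EE L_q^{\mathrm{up}}}{\sqrt{(q+2)np(1-p)}}
\]
after its deterministic kernel is removed. Dong showed that, for fixed $q$ and fixed $p\in(0,1)$, the measure $\mu_n$ almost surely converges weakly to the Gaussian--semicircle law
\[
\gamma_q=\mathcal N\Bigl(0,\frac1{q+2}\Bigr)\boxplus\SC\Bigl(\frac{q+1}{q+2}\Bigr).
\]
That proof uses moments and gives no rate for the distribution functions.

In this paper $q$ and $p$ may depend on $n$ in any way, subject to $0\le q\le n-3$ and $0<p<1$. Our first result, Theorem~\ref{thm:rate}, bounds the Kolmogorov distance with absolute constants:
\[
\boxed{\;c\,|1-2p|\min(\eps,1)\le \dK(\EE\mu_n,\gamma_q)\le C\eps,
\qquad \eps=\sqrt{\frac{q+2}{np(1-p)}}.\;}
\]
For $q\ge1$ the upper bound also holds for $\mu_n$, almost surely for large $n$. There is no logarithmic factor, so the bound is informative as soon as $np(1-p)$ is a large constant multiple of $q+2$. We do not determine the exact order when $p\to1/2$.

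To our knowledge the bound on $\EE\mu_n$ is new even for graphs. Compared with the rate that follows from \cite{HL}, it has no factor $n^{o(1)}$, it covers the whole real line, and it needs no growth of $np$. The local law of \cite{HL}, on the other hand, reaches much finer spectral scales than ours.

Our second result, Theorem~\ref{thm:wachter}, covers growing dimension with no condition on $\eps$. If $q\to\infty$, then $\mu_n$ is asymptotic in Kolmogorov distance to an explicit Wachter law. The two results give the exact range of Dong's law:
\[
\boxed{\;\dK(\mu_n,\gamma_q)\to0\ \text{almost surely}
\quad\Longleftrightarrow\quad \frac{np(1-p)}{q+2}\to\infty.\;}
\]
Wachter laws for random subsets of tight frames were observed by Haikin, Zamir and Gavish \cite{HZG}, and proved for incoherent frames by Kunisky \cite{Kun}. The boundaries of simplices form a tight frame, but it is far from incoherent: when $q$ is proportional to $n$, its largest inner products are only logarithmically small in the number of vectors.

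We work with resolvents. Following Huang and Landon \cite{HL}, we compare a diagonal entry of the resolvent with a function of the corresponding degree, and we expand away the dependence of the minor on the deleted row. To avoid union bounds we propagate high moments through a geometric sequence of scales, an idea of Cacciapuoti, Maltsev and Schlein \cite{CMS}; see also G\"otze and Tikhomirov \cite{GT}. The main difficulty is uniformity. The laws $\gamma_q$ have very thin tails, and they develop square-root edges as $q$ grows. We handle both by stopping at a scale adapted to the local density, and by bounding the variance of the self-energy in terms of the same quantity that controls the stability of the self-consistent equation. That quantity then cancels.

Section~\ref{sec:prelim} fixes notation and collects tools, and Section~\ref{sec:main} states the results. The rate of convergence is proved in Section~\ref{sec:rate}. The Wachter law and the criterion above are proved in Section~\ref{sec:wachter}.

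\section{Preliminary}\label{sec:prelim}

The letters $c,C$ and the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, unless a subscript indicates otherwise. We write $\|X\|_r=(\EE|X|^r)^{1/r}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

\subsection{Linial--Meshulam model}

Throughout, $0\le q\le n-3$, $0<p<1$, and
\[
k=q+2,\qquad v=p(1-p),\qquad \eps=\sqrt{\frac{k}{nv}},\qquad
\alpha=\frac kn=\eps^2v\le\frac{\eps^2}4,\qquad t=1-\frac1k .
\]
The letter $\sigma$ denotes a $q$-simplex, and $\tau$ a $(q+1)$-simplex, of the complete complex. There are $N_*=\binom n{k-1}$ simplices $\sigma$, and each lies in $n_0=n-k+1$ simplices $\tau$.

Let $b_\tau\in\mathbb R^{N_*}$ be the boundary of $\tau$. It has entries $\pm1$ on the $k$ faces of $\tau$, so $u_\tau=b_\tau/\sqrt k$ is a unit vector. The Laplacian of the complete complex is $n$ times a projection \cite[Lemma 8]{GW}; that is,
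\begin{equation}\label{eq:frame}
\alpha\sum_\tau u_\tau u_\tau^\top=P,
\end{equation}
where $P$ is an orthogonal projection of rank $N=\binom{n-1}{k-1}$. The sum has $N/\alpha$ terms. With independent Bernoulli$(p)$ variables $\xi_\tau$, we have $L_q^{\mathrm{up}}=\sum_\tau\xi_\tau b_\tau b_\tau^\top$ and
\[
H=\sum_\tau x_\tau u_\tau u_\tau^\top,\qquad x_\tau=\eps(\xi_\tau-p),\qquad |x_\tau|\le\eps,\qquad \EE x_\tau^2=\alpha .
\]
The matrix $W_n$ of \cite{Dong} is $\sqrt{kv}\,H$. Permutations of the vertices act on $\mathbb R^{N_*}$ by signed permutation matrices and preserve the law of $H$. We refer to this as \emph{symmetry}.

\begin{lemma}\label{lem:frame}
Let $M$ be a complex $N_*\times N_*$ matrix. If $u$ is supported on the faces of $\tau$ and has entries of modulus at most $k^{-1/2}$, then
\begin{equation}\label{eq:onesimplex}
|u^\top Mu|^2\le\frac2k\sum_{\sigma\subset\tau}|M_{\sigma\sigma}|^2
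+2\sum_{\substack{\sigma,\sigma'\subset\tau\\ \sigma\ne\sigma'}}|M_{\sigma\sigma'}|^2 .
\end{equation}
Consequently, $\alpha\sum_\tau|u_\tau^\top Mu_\tau|^2\le2\sum_\sigma|M_{\sigma\sigma}|^2+2\alpha\|M\|_{\HS}^2$.
\end{lemma}

\begin{proof}
The first bound is Cauchy--Schwarz. For the second, note that a face lies in at most $n$ simplices $\tau$, and two distinct faces lie in at most one.
\end{proof}

\subsection{Random matrix theory}

Let $\mu_n$ be the EED of $H$ restricted to $\im P$, and let $\mu_n^*$ be the EED of $H$ on the whole space. The Kolmogorov distance $\dK$ is the uniform distance between distribution functions. Since $H$ vanishes on $\ker P$,
\begin{equation}\label{eq:kernel}
\dK(\mu_n,\mu_n^*)\le1-N/N_*\le\alpha .
\end{equation}

We write $z=E+\ii\eta$ with $\eta>0$, and $m_\mu(z)=\int(x-z)^{-1}d\mu(x)$. The resolvent $G=(H-z)^{-1}$ is complex symmetric. It satisfies $\|G\|\le1/\eta$ and the Ward identity $\eta\|Gu\|^2=\Im u^\top Gu$ for real $u$.

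For a function $F$ of the $\xi_\tau$, let $\nabla_\tau F$ be its value at $\xi_\tau=1$ minus its value at $\xi_\tau=0$, and put $\cV(F)=v\sum_\tau|\nabla_\tau F|^2$. Flipping $\xi_\tau$ adds $\pm\eps u_\tau u_\tau^\top$ to $H$. The Sherman--Morrison formula therefore gives, for deterministic $A$,
\begin{equation}\label{eq:flip}
|\nabla_\tau\tr AG|\le2\eps\,|u_\tau^\top GAGu_\tau|\qquad\text{if }\eta\ge2\eps .
\end{equation}

\begin{lemma}\label{lem:moment}
Let $r\ge2$.
\begin{enumerate}
\item[(a)] We have
\[
\|F-\EE F\|_r\lesssim r^2\|\cV(F)^{1/2}\|_r+r^2\Bigl(v\sum_\tau\EE|\nabla_\tau F|^r\Bigr)^{1/r}.
\]
If $|\nabla_\tau F|\le K$ for all $\tau$, the last term may be replaced by $r^2K$.
\item[(b)] If $\zeta$ is a vector of independent copies of $\xi_\tau-p$ and $\Gamma$ is a deterministic complex symmetric matrix, then
$\|\zeta^\top\Gamma\zeta-v\tr\Gamma\|_r\lesssim r^2(\sqrt v\,\|\Gamma\|_{\HS}+\|\Gamma\|)$.
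\end{enumerate}
\end{lemma}

\begin{proof}
Number the variables $\zeta_i=\xi_i-p$, and let $(\mathcal F_i)$ be their filtration. The Burkholder--Rosenthal inequality holds with constant $O(r)$ \cite{Bur,Hit}. Since $\EE|\zeta_i|^r\le v$, for predictable $L_i$ it gives
\[
\Bigl\|\sum_i\zeta_iL_i\Bigr\|_r\lesssim r\Bigl\|\Bigl(v\sum_i|L_i|^2\Bigr)^{1/2}\Bigr\|_r+r\Bigl(v\sum_i\EE|L_i|^r\Bigr)^{1/r}.
\]
For (a), take $L_i=\EE[\nabla_iF\mid\mathcal F_{i-1}]$. Apply Jensen's inequality and the dual Doob inequality $\|\sum_i\EE[a_i\mid\mathcal F_{i-1}]\|_{r/2}\le\frac r2\|\sum_ia_i\|_{r/2}$, valid for $a_i\ge0$. The last assertion follows from $(K^{r-2}\EE\cV)^{1/r}\le K+\|\cV^{1/2}\|_r$.

For (b), use $\zeta_i^2-v=(1-2p)\zeta_i$ and take $L_i=(1-2p)\Gamma_{ii}+2\sum_{j<i}\Gamma_{ij}\zeta_j$. Hoeffding's inequality gives $\|L_i\|_r\lesssim\sqrt r\,\|\Gamma e_i\|$. Now apply Minkowski's inequality to the first term, and $\sum_i\|\Gamma e_i\|^r\le\|\Gamma\|_{\HS}^2\|\Gamma\|^{r-2}$ to the second.
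\end{proof}

\subsection{Free convolution and the Wachter law}

Let $\SC(t)$ be the semicircle law of variance $t$. We use three standard facts. Free convolution is weakly continuous, and
\begin{equation}\label{eq:BV}
\dK(\mu\boxplus\nu,\mu'\boxplus\nu)\le\dK(\mu,\mu');
\end{equation}
see \cite[Proposition 4.13]{BV}. Moreover, if $D$ is a real random variable, the Stieltjes transform $m_0$ of $\mu_0=\operatorname{Law}(D)\boxplus\SC(t)$ satisfies \cite{Biane}
\[
m_0=\EE f_0,\qquad\text{where}\quad f_0=\frac1{D-w_0},\quad w_0=z+tm_0 .
\]
We introduce the quantities
\begin{equation}\label{eq:params}
\rho=\Im w_0,\qquad \beta=\frac\eta\rho+\EE(\Im f_0)^2,\qquad
\theta=\rho^2\beta=\eta\rho+\EE|\rho f_0|^4 .
\end{equation}
Here $\rho$ measures the density of $\mu_0$ at scale $\eta$, and $\beta$ measures the stability of the equation for $m_0$.

\begin{lemma}\label{lem:free}
For every $D$ and every $t\in[1/2,1]$, we have $t\,\EE|f_0|^2=1-\eta/\rho$. In particular $|m_0|^2\le\EE|f_0|^2\le2$, so $\mu_0$ has a density bounded by $\sqrt2/\pi$. For fixed $E$, the function $\rho$ increases with $\eta$. For $\eta\le2$,
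\begin{equation}\label{eq:relations}
\eta\le\rho\le4,\qquad \eta\rho\le\theta\le3\rho^2,\qquad \beta\gtrsim\rho^2,\qquad\beta\gtrsim\eta^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
The identity follows from $\Im f_0=\rho|f_0|^2$ and $\rho=\eta+t\,\EE\Im f_0$. It implies $\partial_\eta\rho=\Re w_0'=\Re\bigl[(1-t\,\EE f_0^2)^{-1}\bigr]>0$. The first two relations in \eqref{eq:relations} follow from $\EE|f_0|^2\le2$ and $|\rho f_0|\le1$. Next, $\beta\ge\eta/\rho+(\Im m_0)^2$, and either $\eta\ge\rho/2$ or $\Im m_0\ge\rho/2$. Hence $\beta\gtrsim\rho^2$, and then $\beta^3\gtrsim(\eta/\rho)^2\rho^2=\eta^2$.
\end{proof}

Now let $\eps\ge0$ and $p\in[0,1]$ be any numbers with $\alpha=\eps^2p(1-p)\le1$, and put $s=(1-2p)\eps$. The \emph{Wachter law} with mean $0$ and variance $1$, also called the free binomial law \cite{Wac,BB}, is
\[
\nu_{\eps,p}=\frac{\sqrt{(4(1-\alpha)-(x-s)^2)_+}}{2\pi(1+sx-\alpha x^2)}\,dx+\pi_{\eps,p},
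\]
where the atomic part is
\[
\pi_{\eps,p}=\Bigl(1-\frac1{\eps^2(1-p)}\Bigr)_+\delta_{-1/(\eps(1-p))}+\Bigl(1-\frac1{\eps^2p}\Bigr)_+\delta_{1/(\eps p)} .
\]
A term with a vanishing denominator is omitted. The Stieltjes transform of $\nu_{\eps,p}$ is
\[
m(z)=\frac{-s-(1-2\alpha)z+\sqrt{(z-s)^2-4(1-\alpha)}}{2(1+sz-\alpha z^2)},
\]
and it solves
\begin{equation}\label{eq:quadratic}
\mathcal P(m,1+zm)=0,\qquad \mathcal P(X,Y)=X^2+sXY+Y-\alpha Y^2 .
\end{equation}
No other probability measure has this property. Indeed, two distinct analytic solutions satisfy $(1+sz-\alpha z^2)(m_1+m_2)+s+(1-2\alpha)z=0$. If both are Stieltjes transforms of probability measures, dividing by $z$ and letting $z\to\ii\infty$ gives $1=0$.

\begin{lemma}\label{lem:atoms}
We have $\EE\mu_n\ge\pi_{\eps,p}$. In particular, $\EE\mu_n$ has an atom of mass at least $1-2/\eps^2$ when $\eps^2>2$.
\end{lemma}

\begin{proof}
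The rank of $L_q^{\mathrm{up}}$ is at most $\sum_\tau\xi_\tau$, which has mean $Np/\alpha=N/(\eps^2(1-p))$. On $\im P\cap\ker L_q^{\mathrm{up}}$, the matrix $H$ equals $-1/(\eps(1-p))$. This gives the first atom. The second comes in the same way from $nP-L_q^{\mathrm{up}}=\sum_\tau(1-\xi_\tau)b_\tau b_\tau^\top$.
\end{proof}

\section{Main Results}\label{sec:main}

Almost sure statements below hold for any coupling of the complexes for different $n$.

\subsection{Rate of convergence to the Gaussian--semicircle law}

Recall that $\gamma_q=\mathcal N(0,1/k)\boxplus\SC(t)$.

\begin{theorem}[Berry--Esseen bound]\label{thm:rate}
There are absolute constants $c,C>0$ such that, for all $0\le q\le n-3$ and $0<p<1$,
\begin{equation}\label{eq:main}
\boxed{\;c\,|1-2p|\min(\eps,1)\le\dK(\EE\mu_n,\gamma_q)\le C\eps .\;}
\end{equation}
For each $r\ge4$ there is a constant $C_r$, depending only on $r$, such that
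\begin{equation}\label{eq:tail}
\Pr\bigl(\dK(\mu_n,\gamma_q)>\lambda\bigr)\le C_r\,\lambda^{-1}(\lambda^2N)^{-r/2}\qquad\text{for all }\lambda\ge C_r\eps .
\end{equation}
If $q\ge1$, then $\EE\,\dK(\mu_n,\gamma_q)\le C\eps$. For any sequences $1\le q(n)\le n-3$ and $p(n)\in(0,1)$, almost surely $\dK(\mu_n,\gamma_q)\le C\eps$ for all large $n$.
\end{theorem}

For $q=0$ and any $\delta>0$, the bound \eqref{eq:tail} with large $r$ gives $\dK(\mu_n,\gamma_0)\le C_\delta\max(\eps,n^{-1/2+\delta})$, almost surely for large $n$. Taking $q$ and $p$ fixed and rescaling by $\sqrt{kv}$, we recover \cite[Theorem 3.2]{Dong}.

\begin{example}
For $Y_2(n,0.3)$, the complex simulated in \cite{Dong}, we obtain $\EE\,\dK(\mu_n,\gamma_1)\asymp n^{-1/2}$. The rate is thus set by the degrees, and not by the number $\binom{n-1}2$ of eigenvalues.
\end{example}

\subsection{Limiting eigenvalue distribution in growing dimension}

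\begin{theorem}[Wachter law]\label{thm:wachter}
Let $q=q(n)\to\infty$ with $q\le n-3$, and let $p=p(n)\in(0,1)$ be arbitrary. Then $\dK(\EE\mu_n,\nu_{\eps,p})\to0$, and
\[
\boxed{\;\dK(\mu_n,\nu_{\eps,p})\to0\quad\text{almost surely}.\;}
\]
\end{theorem}

\begin{example}
If $q\to\infty$, $q=o(n)$ and $np/q$ has a positive finite limit, then $\alpha\to0$ and the limit is a standardized Marchenko--Pastur law. If $p=1/2$ and $q/n\to1/2$, the limit is the arcsine law, with density $1/(\pi\sqrt{2-x^2})$.
\end{example}

\begin{corollary}[Range of the Gaussian--semicircle law]\label{cor:iff}
For any sequences $0\le q(n)\le n-3$ and $p(n)\in(0,1)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $np(1-p)/(q+2)\to\infty$;
\item[(ii)] $\dK(\mu_n,\gamma_q)\to0$ almost surely;
\item[(iii)] $\dK(\EE\mu_n,\gamma_q)\to0$.
\end{enumerate}
\end{corollary}

The densities of the $\gamma_q$ are uniformly bounded by Lemma~\ref{lem:free}. The corollary therefore also holds with the L\'evy distance, which metrizes weak convergence.

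Up to subsequences, Lemma~\ref{lem:atoms} and the two theorems identify the limit in every regime except one: $q$ is fixed and $np(1-p)$ has a positive finite limit. Replacing $p$ by $1-p$ turns $H$ into $-H$ in law, so this is the regime of bounded mean degree studied in \cite{LP,Kan}.

\section{Proof of the rate of convergence}\label{sec:rate}

Fix a face $\sigma$ and put
\[
D=H_{\sigma\sigma},\qquad g=G_{\sigma\sigma},\qquad m=\EE g,\qquad \underline G=\frac{\tr G}{N_*}.
\]
By symmetry, $m=\EE\underline G$ is the Stieltjes transform of $\EE\mu_n^*$. From now on $\mu_0,m_0,w_0,f_0,\rho,\beta,\theta$ refer to this variable $D$, which is a centered and scaled binomial. We compare $\EE\mu_n^*$ with $\mu_0$, and replace $D$ by a Gaussian only at the end.

\subsection{Removing one face}\label{sec:schur}

In this subsection we assume $\eps\le1$ and $\eta\ge2\eps$. Then $n\ge8/\eps^2$ and $n_0\ge n/2\ge4$.

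Let $\tau_1,\dots,\tau_{n_0}$ be the simplices containing $\sigma$. After changing signs if necessary, write $u_{\tau_i}=k^{-1/2}e_\sigma+c_i$ with $c_i\perp e_\sigma$. The vectors $c_i$ have disjoint supports, and $\|c_i\|^2=t$. Put $y_i=(\xi_{\tau_i}-p)/\sqrt{nv}$, so that $\EE y_i^2=1/n$ and $\sqrt k\,|y_i|\le\eps$. Then
\[
H=\begin{pmatrix}D&h^\top\\ h&H^\circ+V\end{pmatrix},\qquad
D=\frac1{\sqrt k}\sum_iy_i,\quad h=\sum_iy_ic_i,\quad V=\sqrt k\sum_iy_ic_ic_i^\top .
\]
Here $H^\circ$ is independent of $y$, $\EE V=0$, and $\|V\|\le\eps$.

Let $R=(H^\circ-z)^{-1}$ and $\widetilde R=(H^\circ+V-z)^{-1}$, both extended by a zero row and column. By Schur's formula, $G-\widetilde R$ has rank one; its norm is at most $2/\eta$. For real $u$, the Neumann series and the Ward identity give
\begin{align}
|u^\top(\widetilde R-R)u|&\le\frac{2\eps}\eta\min\bigl(\Im u^\top Ru,\ \Im u^\top\widetilde Ru\bigr),\label{eq:first}\\
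|u^\top(\widetilde R-R+RVR)u|&\le\frac{2\eps^2}{\eta^2}\Im u^\top Ru .\label{eq:second}
\end{align}

Define
\[
A_\sigma=\frac1n\sum_ic_ic_i^\top,\qquad Z=Z_\sigma=\tr A_\sigma G,\qquad Z^\circ=\tr A_\sigma R,\qquad \Gamma_{ij}=c_i^\top Rc_j .
\]
We have $\|A_\sigma\|\le1/n$, $\tr A_\sigma=tn_0/n$, $\|\Gamma\|\le1/\eta$ and $\|\Gamma\|_{\HS}^2\le n\Im Z^\circ/\eta$. Summing over $\sigma$ and using \eqref{eq:frame}, we find
\begin{equation}\label{eq:sumA}
\sum_\sigma A_\sigma=\frac1n\sum_\tau\Bigl((k-2)u_\tau u_\tau^\top+\frac1k\sum_{\sigma\subset\tau}e_\sigma e_\sigma^\top\Bigr)
=\frac{k-2}kP+\frac{n_0}{nk}I\preceq tI .
\end{equation}
The matrix $tI-\sum_\sigma A_\sigma$ has trace at most $\alpha N_*$. Hence
\begin{equation}\label{eq:average}
\Bigl|\frac1{N_*}\sum_\sigma Z_\sigma-t\underline G\Bigr|\le\frac\alpha\eta,\qquad |\EE Z-tm|\le\frac\alpha\eta .
\end{equation}
Since $|Z-\tr A_\sigma\widetilde R|\le2/(n\eta)$ and $\EE[RVR]=0$, the bounds \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:average} yield
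\begin{equation}\label{eq:ZZ}
|Z^\circ-Z|\le\frac{2\eps}\eta\Im Z+\frac{\eps^2}\eta,\qquad
|\EE Z^\circ-tm|\le\frac{2\eps^2}{\eta^2}\EE\Im Z^\circ+\frac{\eps^2}\eta .
\end{equation}

Put $w=z+tm$, $f=(D-w)^{-1}$ and $\Delta=h^\top\widetilde Rh-tm$. Schur's formula reads
\begin{equation}\label{eq:schur}
g=\frac1{D-w-\Delta}=f+fg\Delta .
\end{equation}
By \eqref{eq:second},
\begin{equation}\label{eq:Delta}
\Delta=(Z^\circ-tm)+Q-T+\mathcal R,\qquad |\mathcal R|\le\frac{2\eps^2}{\eta^2}(\Im Z^\circ+|Q|),
\end{equation}
where
\[
Q=y^\top\Gamma y-\frac1n\tr\Gamma,\qquad T=h^\top RVRh=\sqrt k\sum_{i,j,l}y_iy_jy_l\,\Gamma_{ij}\Gamma_{jl}.
\]
By \eqref{eq:first} we also have the cruder bound
\begin{equation}\label{eq:crude}
|\Delta|\le\Delta^\circ+2|Q|,\qquad \Delta^\circ=|Z^\circ-tm|+\frac{2\eps}\eta\Im Z^\circ .
\end{equation}
Note that $f$ is a function of $y$, while $\Gamma$, $Z^\circ$ and $\Delta^\circ$ are independent of $y$.

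\begin{lemma}[Fluctuations]\label{lem:fluct}
There is a random variable $Y\ge0$ such that, for all $r\ge2$,
\begin{gather}
\|Z-tm\|_r\lesssim r^2\frac\eps\eta\Bigl(\|Y^{1/2}\|_r+\frac\eps\eta+\eps\Bigr),\label{eq:Zfluct}\\
\EE Y\le\EE(\Im g)^2,\qquad \bigl(\EE Y^{r/2}\bigr)^2\le\EE(\Im Z)^{r-1}\;\EE|g|^{r+1}.\label{eq:Y}
\end{gather}
Moreover,
\begin{equation}\label{eq:Qfluct}
\|Q\|_r\lesssim r^2\Bigl(\eps\sqrt{\|\Im Z^\circ\|_r/\eta}+\eps^2/\eta\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:Qfluct} is Lemma~\ref{lem:moment}(b), applied conditionally on $H^\circ$.

Put $J_{\sigma'}=\Im G_{\sigma'\sigma'}$, $\omega_{\sigma\sigma'}=\eta\|A_\sigma^{1/2}Ge_{\sigma'}\|^2$ and $Y=\sum_{\sigma'}\omega_{\sigma\sigma'}J_{\sigma'}$. The Ward identity and \eqref{eq:sumA} give
\[
\omega_{\sigma\sigma'}\le\frac{J_{\sigma'}}n,\qquad \sum_{\sigma'}\omega_{\sigma\sigma'}=\Im Z_\sigma,\qquad \sum_\sigma\omega_{\sigma\sigma'}\le J_{\sigma'} .
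\]
We apply \eqref{eq:flip} and Lemma~\ref{lem:frame} with $M=GA_\sigma G$. Since $|M_{\sigma'\sigma'}|\le\omega_{\sigma\sigma'}/\eta$ and $\|M\|_{\HS}^2\le1/(n\eta^4)$, we obtain
\[
\cV(Z)\lesssim\frac Y{n\eta^2}+\frac\alpha{n\eta^4},\qquad |\nabla_\tau Z|\le\frac{2\eps}{n\eta^2}.
\]
Now Lemma~\ref{lem:moment}(a), \eqref{eq:average} and $1/n\le\alpha\le\eps^2$ prove \eqref{eq:Zfluct}.

By symmetry we may average over $\sigma$. For every $a\ge1$ this gives
\[
\EE\sum_{\sigma'}\omega_{\sigma\sigma'}J_{\sigma'}^a
=\frac1{N_*}\sum_{\sigma'}\EE\Bigl[J_{\sigma'}^a\sum_\sigma\omega_{\sigma\sigma'}\Bigr]\le\EE(\Im g)^{a+1}.
\]
The case $a=1$ is the first bound in \eqref{eq:Y}. For the second, H\"older's inequality gives $Y^r\le(\Im Z)^{r-1}\sum_{\sigma'}\omega_{\sigma\sigma'}J_{\sigma'}^r$. Take square roots, apply Cauchy--Schwarz, and use the case $a=r$.
\end{proof}

These bounds already settle the range $\eta\ge2$. There $|g|$, $|Z|$ and $|Z^\circ|$ are at most $1/\eta$, so \eqref{eq:ZZ}, \eqref{eq:crude} and Lemma~\ref{lem:fluct} give $\|\Delta\|_2\lesssim\eps$. Hence $|m-\EE f|\lesssim\eps/\eta^2$ by \eqref{eq:schur}. Also $|\EE f-m_0|\le|m-m_0|/4$. Therefore
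\begin{equation}\label{eq:large}
|m-m_0|\lesssim\eps/\eta^2\qquad(\eta\ge2,\ \eps\le1).
\end{equation}

\subsection{A local law}

For smaller $\eta$ the control parameter is
\[
\phi=\phi(z)=\frac\eps{\eta\rho}.
\]

\begin{proposition}[Local law]\label{prop:local}
There is an absolute constant $\phi_0>0$ such that, if $\eta\le2$ and $\phi\le\phi_0$, then
\begin{equation}\label{eq:local}
|m-m_0|\lesssim\frac\eps{\eta^{2/3}}+\frac{\eps^2}{\eta^2\rho},
\end{equation}
and, for $3\le r\le\phi^{-1/4}$,
\begin{equation}\label{eq:apriori}
\|\Im Z\|_r\lesssim\rho,\qquad \EE|g|^{r+1}\le C^r\rho^{1-r}.
\end{equation}
\end{proposition}

\begin{proof}
Consider the following property of a point $z$:
\begin{equation}\label{eq:hyp}
|m-m_0|\le\rho/2,\qquad \|\rho g\|_r\le3\,\theta^{1/r}\quad\text{for }4\le r\le\phi^{-1/4}.
\end{equation}
It holds for $\eta\ge2$, because then $|m-m_0|\le1$, $\rho\ge2$, $\rho|g|\le2$ and $\theta\ge1$.

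Let $\eta\le2$ and $\phi(z)\le\phi_0$, and put $z'=E+81\ii\eta$. By Lemma~\ref{lem:free}, $\phi(z')\le\phi(z)/81$. By induction it suffices to assume \eqref{eq:hyp} at $z'$, and to prove \eqref{eq:local}, \eqref{eq:apriori} and \eqref{eq:hyp} at $z$. No implied constant below depends on $\phi_0$, which we take small. In particular $\eps/\eta=\phi\rho\le1/2$ and $\eps\le1$, so Section~\ref{sec:schur} applies. Put $r_0=\phi^{-1/4}\ge4$.

\medskip\noindent\emph{Step 1: passing from $z'$ to $z$.}
The hyperbolic distance between $z$ and $z'$ is an absolute constant. The functions $g$, $w$ and $w_0$ are holomorphic self-maps of the upper half-plane, so by the Schwarz--Pick lemma they do not increase it. By \eqref{eq:hyp}, the points $w(z')$ and $w_0(z')$ are also at bounded hyperbolic distance. Hence so are any two of $w(z),w(z'),w_0(z),w_0(z')$.

Points $a,b$ at bounded hyperbolic distance satisfy $\Im a\asymp\Im b$, and $|x-a|\asymp|x-b|$ for all real $x$. Thus $\rho$, $|f_0|$, $\theta$ and $|g|$ change by bounded factors between $z'$ and $z$. At $z$ we obtain
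\begin{gather}
\Im w\asymp\rho,\qquad |f|\asymp|f_0|\le1/\rho,\qquad \Im f\asymp\Im f_0,\qquad\|f\|_2\lesssim1,\label{eq:comp}\\
\|\rho g\|_r+\|\rho f\|_r\lesssim\theta^{1/r}\qquad(4\le r\le3r_0).\label{eq:weak}
\end{gather}
Here we used $\|\rho f_0\|_r\le\theta^{1/r}$ for $r\ge4$, which follows from \eqref{eq:params}.

\medskip\noindent\emph{Step 2: fluctuations.}
Let $3\le r\le2r_0$. By \eqref{eq:weak} and $\theta\le3\rho^2$, we have $\EE|g|^{r+1}\le C^r\rho^{1-r}$. Then \eqref{eq:Y} gives $\|Y^{1/2}\|_r\lesssim1+\|\Im Z\|_r/\rho$. Since $t\Im m\lesssim\rho$, the bound \eqref{eq:Zfluct} becomes
\[
\|Z-tm\|_r\lesssim r^2\phi\,\bigl(\rho+\|Z-tm\|_r\bigr).
\]
As $r^2\phi\le4\sqrt{\phi_0}$, the last term can be absorbed, and $\|Z-tm\|_r\lesssim r^2\phi\rho$. Using \eqref{eq:ZZ} and \eqref{eq:Qfluct}, we get
\begin{equation}\label{eq:step2}
\begin{gathered}
\|\Im Z\|_r+\|\Im Z^\circ\|_r\lesssim\rho,\qquad \|\Delta^\circ\|_r\lesssim r^2\phi\rho,\\
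\|Q\|_r\lesssim r^2\eps\sqrt{\rho/\eta}=r^2\phi\rho\sqrt{\eta\rho}\le r^2\phi\rho\sqrt\theta .
\end{gathered}
\end{equation}
This proves \eqref{eq:apriori}.

Since $f$ and $\Delta^\circ$ are independent and $\theta\lesssim1$, the bound \eqref{eq:crude} gives
\begin{equation}\label{eq:fDelta}
\|f\Delta\|_r\lesssim\|f\|_r\|\Delta^\circ\|_r+\|Q\|_r/\rho\lesssim r^2\phi\,\theta^{1/r}\qquad(4\le r\le2r_0).
\end{equation}
Therefore, by \eqref{eq:schur},
\begin{equation}\label{eq:gf}
\rho\|g-f\|_r\le\|\rho g\|_{2r}\|f\Delta\|_{2r}\lesssim r^2\phi\,\theta^{1/r}\qquad(2\le r\le r_0).
\end{equation}
For $r=2$ this reads $\|g-f\|_2\lesssim\phi\sqrt\beta$. Consequently $\|g\|_2\lesssim1$ and $\EE Y\le\EE(\Im g)^2\lesssim\beta$. We insert this in \eqref{eq:Zfluct} with $r=2$, and use \eqref{eq:ZZ} together with $\eps+\eps/\eta\lesssim\rho\lesssim\sqrt\beta$. The result is the sharper bound
\begin{equation}\label{eq:sharp}
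\|\Delta^\circ\|_2\lesssim\phi\rho\sqrt\beta .
\end{equation}

\medskip\noindent\emph{Step 3: the self-consistent equation.}
Put $\delta=m-\EE f$ and $\Lambda=\phi^2\rho\beta$. We claim that
\begin{equation}\label{eq:delta}
|\delta|\lesssim\eps+\Lambda .
\end{equation}
We shall use the following consequences of \eqref{eq:relations}:
\begin{equation}\label{eq:Lambda}
\frac{\eps^2}{\eta}\lesssim\frac{\eps^2}{\eta\rho^2}=\phi^2\eta\le\Lambda,\qquad \frac{\eps^2\rho}{\eta^2}=\phi^2\rho^3\lesssim\Lambda .
\end{equation}
Iterating \eqref{eq:schur} gives
\[
\delta=\EE f^2\Delta+\EE f^3\Delta^2+\EE(g-f)f^2\Delta^2 .
\]
The third term is at most $\|g-f\|_2\|f\Delta\|_4^2\lesssim\phi\Lambda$ in modulus. By independence, \eqref{eq:step2} and \eqref{eq:sharp}, the second is at most a constant times
\[
\EE|f|^3\,\|\Delta^\circ\|_2^2+\rho^{-3}\|Q\|_2^2\lesssim\Lambda .
\]
In the first term we insert \eqref{eq:Delta}. By \eqref{eq:ZZ} and \eqref{eq:Lambda}, we have $|\EE Z^\circ-tm|\lesssim\Lambda$. Independence then gives $|\EE f^2(Z^\circ-tm)|\lesssim\Lambda$. Also
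\[
\EE|f^2\mathcal R|\lesssim\frac{\eps^2}{\eta^2}\bigl(\rho+\|f\|_4^2\|Q\|_2\bigr)
\lesssim\frac{\eps^2}{\eta^2}(\rho+\phi\rho\beta)\lesssim\Lambda .
\]

It remains to bound $\EE f^2Q$ and $\EE f^2T$. Here we use that $f$ is a symmetric function of $y$. The power sums $S_a=\sum_iy_i^a$ satisfy $\|S_1\|_4+\|S_2\|_2\lesssim1$ and $|S_3|\le S_2$. The sums of $y_iy_j$, $y_i^2y_j$ and $y_iy_jy_l$ over distinct indices are $S_1^2-S_2$, $S_1S_2-S_3$ and $S_1^3-3S_1S_2+2S_3$, respectively. Exchangeability therefore yields
\begin{equation}\label{eq:exch}
|\EE f^2y_1y_2|+|\EE f^2y_1^2y_2|\lesssim\frac1{n^2\rho^2},\qquad |\EE f^2y_1y_2y_3|\lesssim\frac1{n^3\rho^2}.
\end{equation}

\smallskip\noindent\emph{The term $Q$.}
Since $y_1^2-1/n=(1-2p)y_1/\sqrt{nv}$ and $\EE f^2y_1=\sqrt k\,\EE[f^2D]/n_0$,
\[
\EE f^2Q=(1-2p)\,\eps\,\frac n{n_0}\,\EE[f^2D]\;\EE Z^\circ+\EE[f^2y_1y_2]\;\EE\sum_{i\ne j}\Gamma_{ij}.
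\]
We have $|\sum_{i\ne j}\Gamma_{ij}|\le2n/\eta$, so the last term is $O(1/(n\eta\rho^2))=O(\Lambda)$. From $f^2D=f+wf^2$ and \eqref{eq:comp}, we get $|\EE f^2D|\lesssim\min(1+|w|,\rho^{-2})$. Moreover $|m|\le\|g\|_2\lesssim1$. The identity $wg=g(D-\Delta)-1$ and $\|D\|_2+\|\Delta\|_2\lesssim1$ give $|wm|\lesssim1$. Writing $\EE Z^\circ=tm+O(\Lambda)$ and using $\eps\rho^{-2}\le\phi$, we conclude that $|\EE f^2Q|\lesssim\eps+\Lambda$.

\smallskip\noindent\emph{The term $T$.}
We first show that
\begin{equation}\label{eq:diag}
\EE\sum_j|\Gamma_{jj}|^2\lesssim n .
\end{equation}
By \eqref{eq:first}, $|\Gamma_{jj}|\le2|c_j^\top\widetilde Rc_j|$. Next, $\sum_j|c_j^\top(G-\widetilde R)c_j|^2\le\|G-\widetilde R\|_{\HS}^2\le4/\eta^2\le n$. Finally, \eqref{eq:onesimplex} and symmetry give
\[
\EE|c_j^\top Gc_j|^2\le2\,\EE|g|^2+2\binom nk^{-1}\EE\|G\|_{\HS}^2=2\,\EE|g|^2+\frac{2k\Im m}{n_0\eta}\lesssim1 .
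\]
This proves \eqref{eq:diag}. Sorting the terms of $T$ by which indices coincide, we have
\[
\EE f^2T=\sqrt k\,\bigl(\EE[f^2y_1^3]\,\EE T_1+\EE[f^2y_1^2y_2]\,\EE T_2+\EE[f^2y_1y_2y_3]\,\EE T_3\bigr),
\]
where, with $\mathbf 1$ the all-ones vector,
\[
T_1=\sum_j\Gamma_{jj}^2,\qquad T_2=\sum_{i\ne j}\bigl(2\Gamma_{ij}\Gamma_{jj}+\Gamma_{ij}^2\bigr),\qquad T_3=\mathbf 1^\top\Gamma^2\mathbf 1-T_1-T_2 .
\]
By \eqref{eq:diag}, $\|\Gamma\mathbf 1\|\le\sqrt n/\eta$ and $\EE\|\Gamma\|_{\HS}^2\lesssim n/\eta$, we have
\[
\EE|T_1|\lesssim n,\qquad\EE|T_2|\lesssim n/\eta,\qquad\EE|T_3|\lesssim n/\eta^2\le n^2/\eta .
\]
By \eqref{eq:exch}, the terms with $T_2$ and $T_3$ are $O(\sqrt k/(n\eta\rho^2))=O(\Lambda)$.

Setting $y_1$ to zero moves $D$ by at most $\eps\le\eta/2$, so it changes $|f|$ by at most a factor $2$. Hence $\EE|f|^2y_1^2\lesssim1/n$. As $\sqrt k\,|y_1|\le\eps$, the term with $T_1$ is $O(\eps)$. This completes the proof of \eqref{eq:delta}.

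\medskip\noindent\emph{Step 4: stability.}
Since $\eps=\phi\eta\rho\le\phi\rho^2\beta$, the bound \eqref{eq:delta} implies $|\delta|\lesssim\phi\rho\beta$. From $f-f_0=t(m-m_0)ff_0$ we get
\[
(m-m_0)(1-t\,\EE ff_0)=\delta .
\]
Taking imaginary parts in $\EE f=m-\delta$ gives $t\,\EE|f|^2=1-(\eta+t\Im\delta)/\Im w$. We combine this with Lemma~\ref{lem:free} and the identity $2\Re(ff_0)=|f|^2+|f_0|^2-|f-\bar f_0|^2$. Since $|f-\bar f_0|\ge\Im f_0$,
\[
2\Re(1-t\,\EE ff_0)=\frac{\eta+t\Im\delta}{\Im w}+\frac\eta\rho+t\,\EE|f-\bar f_0|^2
\ge\frac\beta2-\frac{C|\delta|}\rho\ge\frac\beta4 .
\]
Thus $|m-m_0|\le8|\delta|/\beta\lesssim\eps/\beta+\phi^2\rho$. With $\beta\gtrsim\eta^{2/3}$, this is \eqref{eq:local}.

The same bound gives $|m-m_0|\le C\phi\rho\le\rho/2$, and hence $|f|\le2|f_0|$. For $4\le r\le r_0$, the estimate \eqref{eq:gf} now yields $\|\rho g\|_r\le(2+C\sqrt{\phi_0})\,\theta^{1/r}\le3\,\theta^{1/r}$. So \eqref{eq:hyp} holds at $z$, which closes the induction.
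\end{proof}

\subsection{The lower bound}

The law $\gamma_q$ is symmetric, whereas $\EE\mu_n$ has third moment $(1-2p)\eps$. We detect this asymmetry with a test function of bounded variation.

\begin{proposition}[Asymmetry]\label{prop:lower}
We have $\dK(\EE\mu_n,\gamma_q)\gtrsim|1-2p|\min(\eps,1)$.
\end{proposition}

\begin{proof}
If $\eps\ge2$, the distance is at least $1/4$ by Lemma~\ref{lem:atoms}, since $\gamma_q$ has no atoms. So let $\eps\le2$. We work on $\im P$ and take $z=\ii\eta$ with $\eta\ge4$.

We pass from $H$ to $-H$ by changing the signs of the $x_\tau$ one at a time. At the step for $\tau$, let $H'$ be the current matrix without its $\tau$-term. Put $G'=(H'-z)^{-1}$ and $g_a=u_\tau^\top(G')^au_\tau$. Then
\[
\tr(H'+xu_\tau u_\tau^\top-z)^{-1}=\tr G'-\frac{xg_2}{1+xg_1}.
\]
The value at $x=x_\tau$ minus the value at $x=-x_\tau$ is $-2x_\tau g_2/(1-x_\tau^2g_1^2)$. Its mean over $x_\tau$ equals
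\[
-2\alpha(1-2p)\eps\;\frac{g_1^2g_2}{(1-\eps^2(1-p)^2g_1^2)(1-\eps^2p^2g_1^2)} .
\]
We have $\|zG'\|\le1$ and $\|zG'u_\tau+u_\tau\|\le\|H'u_\tau\|/\eta$. Also $\EE\|H'u_\tau\|^2\le1$ by \eqref{eq:frame}. Hence the last fraction has mean $\eta^{-4}(1+O(1/\eta))$.

Let $\check\mu$ be the reflection of $\EE\mu_n$ about $0$. Summing over the $N/\alpha$ steps and dividing by $N$ gives
\[
m_{\EE\mu_n}(\ii\eta)-m_{\check\mu}(\ii\eta)=-2(1-2p)\,\eps\,\eta^{-4}\bigl(1+O(1/\eta)\bigr).
\]
By integration by parts, the left side has modulus at most $\pi\,\dK(\EE\mu_n,\check\mu)/\eta$. Since $\gamma_q$ is symmetric, this is at most $2\pi\,\dK(\EE\mu_n,\gamma_q)/\eta$. Take $\eta$ to be a large absolute constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For the other assertions, fix $r\ge4$ and put $\phi_1=\min(\phi_0,r^{-4})$. For \eqref{eq:main} we take $r=4$, so that all constants are absolute. We may assume $\eps\le\phi_1$, since otherwise the claims are trivial with $C_r\ge1/\phi_1$.

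The variable $D$ has variance $n_0/(nk)=(1+O(\alpha))/k$. The classical Berry--Esseen theorem gives $\dK(\operatorname{Law}(D),\mathcal N(0,1/k))\lesssim(nv)^{-1/2}+\alpha\lesssim\eps$. By \eqref{eq:BV},
\begin{equation}\label{eq:gauss}
\dK(\mu_0,\gamma_q)\lesssim\eps .
\end{equation}

\medskip\noindent\emph{The expected distribution.}
Fix $E\in\mathbb R$. As a function of $\eta$, the product $\eta\rho$ increases continuously from $0$, and it is at least $4$ at $\eta=2$. So there is $z_1=E+\ii\eta_1$ with $\eta_1\le2$ and $\eta_1\rho_1=\eps/\phi_1$, where $\rho_1=\rho(z_1)$. For $\eta_1\le\eta\le2$ we have $\rho\ge\rho_1$, and Proposition~\ref{prop:local} applies.

We smooth the indicator of $(-\infty,E]$ as in Pleijel's formula \cite{Ple}. Put
\[
\chi(x)=\frac12-\frac1\pi\arctan\frac{x-E}{\eta_1}-\frac{\eta_1}\pi\Re\frac1{x-z_1}.
\]
If $x-E=\eta_1\cot\psi$ with $0<\psi\le\pi/2$, then $\chi(x)=\frac2\pi\int_0^\psi\sin^2\vartheta\,d\vartheta\le\sin^2\psi$. Together with $\chi(2E-x)=1-\chi(x)$, this shows that
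\begin{equation}\label{eq:smooth}
|\chi(x)-\mathbf 1_{x\le E}|\le\eta_1\Im\frac1{x-z_1}\qquad(x\in\mathbb R).
\end{equation}
Since $\arctan\frac{x-E}{\eta_1}=\int_{\eta_1}^\infty\Re\frac1{x-E-\ii\eta}\,d\eta$, the bounds \eqref{eq:large} and \eqref{eq:local} give
\[
\Bigl|\int\chi\,d(\EE\mu_n^*-\mu_0)\Bigr|
\le\int_{\eta_1}^\infty|m-m_0|\,d\eta+\eta_1|m(z_1)-m_0(z_1)|
\lesssim\eps+\frac{\eps^2}{\eta_1\rho_1}\lesssim\eps .
\]
Similarly, $\eta_1\Im m_0(z_1)+\eta_1\Im m(z_1)\lesssim\eps/\phi_1$. By \eqref{eq:smooth}, the distribution functions of $\EE\mu_n^*$ and $\mu_0$ differ at $E$ by $O(\eps/\phi_1)$. With \eqref{eq:kernel} and \eqref{eq:gauss}, this proves \eqref{eq:main}.

\medskip\noindent\emph{The empirical distribution.}
We evaluate all resolvents at $z_1$, and put
\[
F_1=\int\arctan\frac{x-E}{\eta_1}\,d\mu_n^*(x),\qquad F_2=\eta_1\underline G .
\]
By \eqref{eq:smooth} and the estimates just proved,
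\begin{equation}\label{eq:pointwise}
|(\mu_n-\gamma_q)((-\infty,E])|\le C_r\eps+|F_1-\EE F_1|+2|F_2-\EE F_2| .
\end{equation}
Write $g_\tau=u_\tau^\top Gu_\tau$. If $H$ is replaced by $H+xu_\tau u_\tau^\top$ with $|x|\le\eps$, the derivative of $N_*F_1$ in $x$ is $\Im\frac{g_\tau}{1+xg_\tau}\in[0,4\Im g_\tau]$. Using \eqref{eq:flip} for $F_2$, we get for $a=1,2$
\[
|\nabla_\tau F_a|\le\frac{4\eps}{N_*}\,u_\tau^\top(\Im G)u_\tau\le\frac2{N_*}.
\]
Lemma~\ref{lem:frame} and $\alpha\le\eta_1^2$ then give $\cV(F_a)\lesssim(\overline Y+1)/N_*$, where $\overline Y=N_*^{-1}\sum_\sigma(\Im G_{\sigma\sigma})^2$.

By \eqref{eq:average} and \eqref{eq:apriori}, $\|\Im\underline G\|_r\lesssim\rho_1$. We apply H\"older and Cauchy--Schwarz as in Lemma~\ref{lem:fluct}, now with the weights $\Im G_{\sigma\sigma}/N_*$. This yields
\[
\bigl(\EE\overline Y^{\,r/2}\bigr)^2\le\EE(\Im\underline G)^{r-1}\;\EE|g|^{r+1}\le C^r .
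\]
So $\|F_a-\EE F_a\|_r\le C_rN^{-1/2}$ by Lemma~\ref{lem:moment}(a).

Let $\lambda\le1$. Since $\gamma_q$ has no atoms, there are $O(1/\lambda)$ points $E$ such that $\dK(\mu_n,\gamma_q)$ is at most $\lambda/2$ plus the largest value of the left side of \eqref{eq:pointwise} at these points. Markov's inequality and a union bound prove \eqref{eq:tail}.

Finally, let $q\ge1$. Either $k=N=n-1$, or $3\le k\le n-2$ and $N\ge\binom{n-1}2$. In both cases
\begin{equation}\label{eq:N}
\eps^2N\ge4kN/n\ge n .
\end{equation}
Take $r=4$ in \eqref{eq:tail}. Integrating over $\lambda$ gives $\EE\,\dK(\mu_n,\gamma_q)\lesssim\eps+(\eps^2N)^{-2}\lesssim\eps$. At $\lambda=C_4\eps$ the probability is $O(n^{-3/2})$, because $1/\eps\le\sqrt n$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{Proof of the limiting distribution in growing dimension}\label{sec:wachter}

We use the rank-one method of Marchenko and Pastur \cite{MP}. The vectors $u_\tau$ are deterministic, so the concentration of their quadratic forms has to come from the resolvent.

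\subsection{Variance of a quadratic form}

Let $\bar m$ be the Stieltjes transform of $\EE\mu_n$. Put
\[
g_{\tau\tau'}=u_\tau^\top Gu_{\tau'},\qquad g_\tau^\circ=u_\tau^\top(H-x_\tau u_\tau u_\tau^\top-z)^{-1}u_\tau .
\]
Then $g_\tau^\circ$ is independent of $x_\tau$, and $g_{\tau\tau}=g_\tau^\circ/(1+x_\tau g_\tau^\circ)$.

\begin{lemma}\label{lem:mean}
We have $\EE g_{\tau\tau'}=\bar m\,u_\tau^\top u_{\tau'}$.
\end{lemma}

\begin{proof}
If $\sigma\setminus\sigma'$ contains two vertices, their transposition negates $e_\sigma$ and fixes $e_{\sigma'}$. So $\EE G_{\sigma\sigma'}=0=P_{\sigma\sigma'}$. Vertex permutations act transitively on faces, and on ordered pairs with $|\sigma\setminus\sigma'|=1$. For such pairs $P_{\sigma\sigma'}=\pm1/n$. Since $\EE G$ and $P$ are both invariant, $\EE G$ is a linear combination of $I$ and $P$. It is therefore scalar on $\im P$, and taking the trace there identifies the scalar as $\bar m$.
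\end{proof}

\begin{proposition}[Variance]\label{prop:variance}
If $\eta\ge C(1+\eps)$ with $C$ large enough, then $\|g_\tau^\circ-\EE g_\tau^\circ\|_2\lesssim1/k$.
\end{proposition}

\begin{proof}
Let $K$ be the symmetric matrix with entries $|g_{\tau\tau'}|^2$. Split it as $K=K_{\mathrm d}+K_{\mathrm o}$, its diagonal and off-diagonal parts. By \eqref{eq:frame} its row sums are at most $1/(\alpha\eta^2)$. This bounds $\|K\|$ and $\|K_{\mathrm d}\|$, and it gives $\alpha\sum_{\tau'}|g_{\tau\tau'}|^4\le\eta^{-4}$.

By \eqref{eq:flip}, $|\nabla_{\tau''}g_{\tau\tau'}|\le2\eps|g_{\tau\tau''}||g_{\tau''\tau'}|$. Lemma~\ref{lem:moment}(a) with $r=4$ and Lemma~\ref{lem:mean} give
\[
\EE|g_{\tau\tau'}|^4\lesssim\eta^{-4}(u_\tau^\top u_{\tau'})^4+\alpha^2\,\EE\bigl[(K^2)_{\tau\tau'}\bigr]^2
+\eps^2\alpha\,\EE\sum_{\tau''}|g_{\tau\tau''}|^4|g_{\tau''\tau'}|^4 .
\]
We sum this over $\tau\ne\tau'$ and treat the three terms in turn. For each $\tau$, the inner product is $\pm1/k$ for $k(n-k)$ simplices $\tau'$, and it is zero for the rest. Off the diagonal, $K^2$ agrees with $K_{\mathrm o}K+K_{\mathrm d}K_{\mathrm o}$, whose Hilbert--Schmidt norm is at most $2\|K_{\mathrm o}\|_{\HS}/(\alpha\eta^2)$. In the last term, $\tau''$ differs from at least one of $\tau$ and $\tau'$. Altogether,
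\[
\EE\|K_{\mathrm o}\|_{\HS}^2\lesssim\eta^{-4}\Bigl(\binom nk\frac n{k^3}+(1+\eps^2)\,\EE\|K_{\mathrm o}\|_{\HS}^2\Bigr).
\]
The last term can be absorbed. By symmetry, $\alpha\sum_{\tau'\ne\tau}\EE|g_{\tau\tau'}|^4\lesssim k^{-2}$ for every $\tau$.

Since $|x_\tau g_\tau^\circ|\le1/2$, for $\tau'\ne\tau$ we have $|\nabla_{\tau'}g_\tau^\circ|\lesssim|\nabla_{\tau'}g_{\tau\tau}|\le2\eps|g_{\tau\tau'}|^2$. Also $\nabla_\tau g_\tau^\circ=0$. Thus $\EE\cV(g_\tau^\circ)\lesssim k^{-2}$, and Lemma~\ref{lem:moment}(a) with $r=2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wachter} and Corollary \ref{cor:iff}}

\begin{proof}[Proof of Theorem \ref{thm:wachter}]
We first treat $\EE\mu_n$. It suffices to consider subsequences along which $p\to p_*\in[0,1]$ and $\eps\to\eps_*\in[0,\infty]$. Both $\EE\mu_n$ and $\nu_{\eps,p}$ dominate $\pi_{\eps,p}$, so their distance is at most $2/\eps^2$. This settles the case $\eps_*=\infty$.

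Let $\eps_*<\infty$, and fix $z$ with $\eta$ sufficiently large. We have $\bar m=\EE g_{\tau\tau}$ and $1+z\bar m=N^{-1}\EE\tr HG=\alpha^{-1}\EE x_\tau g_{\tau\tau}$. Averaging over $x_\tau$ gives $\bar m=\EE\Phi(g_\tau^\circ)$ and $1+z\bar m=\EE\Psi(g_\tau^\circ)$, where
\[
\Phi(a)=\frac{a(1+sa)}{1+sa-\alpha a^2},\qquad\Psi(a)=\frac{-a^2}{1+sa-\alpha a^2}.
\]
Direct substitution shows that $\Phi(\Phi+s\Psi)=-\Psi(1-\alpha\Psi)$, that is, $\mathcal P(\Phi,\Psi)=0$. Both functions are uniformly bounded and Lipschitz on the disc $|a|\le1/\eta$. By Proposition~\ref{prop:variance}, we may replace $g_\tau^\circ$ by its mean at a cost $O(1/k)$. Hence $\mathcal P(\bar m,1+z\bar m)\to0$.

The measures $\EE\mu_n$ and $\nu_{\eps,p}$ have second moment $1$, so they are tight. The Stieltjes transform of any limit point of either sequence solves \eqref{eq:quadratic} with parameters $\eps_*,p_*$. This holds for large $\eta$, and then everywhere by analyticity. So both sequences converge weakly to $\nu_{\eps_*,p_*}$.

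Moreover $\pi_{\eps,p}\to\pi_{\eps_*,p_*}$ weakly. The measures $\EE\mu_n-\pi_{\eps,p}$ and $\nu_{\eps,p}-\pi_{\eps,p}$ are nonnegative, the first by Lemma~\ref{lem:atoms}. They converge weakly to the same atomless measure, so their distribution functions converge uniformly. Thus $\dK(\EE\mu_n,\nu_{\eps,p})\to0$.

Now let $F$ be the mass that $\mu_n$ gives to a fixed open or closed half-line. By interlacing, $|\nabla_\tau F|\le1/N$. Hence $\cV(F)\le1/(\eps^2N)\le1/n$ by \eqref{eq:N}, and Lemma~\ref{lem:moment}(a) gives $\|F-\EE F\|_4\lesssim n^{-1/2}$. Applying this at $O(1/\lambda)$ quantiles of $\EE\mu_n$, we obtain $\Pr(\dK(\mu_n,\EE\mu_n)>\lambda)\lesssim\lambda^{-5}n^{-2}$. The Borel--Cantelli lemma gives the almost sure statement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Condition (i) says that $\eps\to0$. It implies (ii) by \eqref{eq:tail} with $r=4$ and fixed $\lambda$, since $N\ge n-1$. Bounded convergence shows that (ii) implies (iii).

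Suppose that (iii) holds and that $\eps$ is bounded below along a subsequence. Along it, $p\to1/2$ by Proposition~\ref{prop:lower}, and eventually $\eps\le2$ by Lemma~\ref{lem:atoms}. Passing to a further subsequence, we may assume $\eps\to\eps_*\in(0,2]$. Then $k=\eps^2nv\to\infty$, so $\gamma_q\to\SC(1)$. By the preceding proof, $\EE\mu_n\to\nu_{\eps_*,1/2}$. The density of this law vanishes for $|x|>\sqrt{4-\eps_*^2}$, so it is not $\SC(1)$. This contradicts (iii).
\end{proof}

\end{document}
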